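\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\val}{\operatorname{val}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\In}{\Pi_{\rm in}}
\newcommand{\Out}{\Pi_{\rm out}}

\begin{document}

\title{\bf Partially observed linear quadratic control with control-dependent noise is EXPTIME-hard to approximate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

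\noindent{\bf Abstract.}
In this article, we prove lower bounds for the partially observed linear quadratic problem of Sun, Wen, Xiong and Xu, in which the control enters the diffusion term. We take constant rational coefficients, horizon one, identity control weight and one scalar sensor. The state and control dimensions are part of the input. Deciding whether the optimal cost is at most $1$ or at least a given $\Gamma\ge2$ is EXPTIME-hard for binary input and PSPACE-hard for unary input. Thus, with no unproved assumption, no polynomial-time algorithm approximates the optimal cost of binary instances within any constant factor. We give matching upper bounds for the energy-constrained version of these instances. We also show that, in sufficiently high dimension, the value function approximates any prescribed nonnegative continuous function on an affinely embedded cube of initial states.

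\section{Introduction}

Linear-quadratic (LQ) control owes much of its use to the fact that it escapes the curse of dimensionality. If the state is observed, a matrix Riccati equation solves the problem, even when the control enters the diffusion term (see Yong and Zhou \cite[Chapter 6]{YZ}). If the observation is partial and the noise is additive, Riccati equations again suffice (see Wonham \cite{Won}, and Sun and Xiong \cite{SX}). In both cases the optimal cost is a convex quadratic function of the initial state.

Sun, Wen, Xiong and Xu \cite{SWXX} study the problem with both features, partial observation and a controlled diffusion term. They bound the energy of the control, change the measure, and describe near optimal controls by a forward-backward system involving conditional expectations. One may hope to improve this description to something as effective as a Riccati equation, at least if a loss in performance is accepted. Indeed, there is one controller with perfect recall, the control is unconstrained, the cost is uniformly convex in the control process, and the filter is of the finite-dimensional, conditionally Gaussian type \cite{LS}. The known obstacle is that the covariance of the filter depends on the control, which is the dual effect of Bar-Shalom and Tse \cite{BT}. Work on such models therefore often optimizes over linear compensators \cite{Tod,Gra}. For the related model with bilinear observations, Sattar {\em et al.} \cite{Sat} show that optimal controls can be nonlinear and nonunique. None of this excludes an efficient method of another kind.

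The closest hardness results known to us fall into three groups. The first concerns {\it finite models}. Partially observed Markov decision problems are PSPACE-hard \cite{PT87}, and succinctly described planning problems are EXPTIME-complete \cite{Lit}. The second concerns {\it restricted controllers}. A discrete form of Witsenhausen's decentralized problem is NP-hard \cite{PT86}, and so is static output feedback with bounded gains \cite{BlT}. The third concerns {\it sensor selection}. Tzoumas {\em et al.} \cite{Tzo} show that, unless P equals NP, the joint choice of sensors and an LQ controller has no polynomial-time constant-factor approximation. Each of these problems has a discrete structure or a restriction on the controller in its statement. The problem of \cite{SWXX} has neither, and we know of no published hardness result for it.

In this paper, we show that the hoped-for improvement is impossible in general. We use constant coefficients, $T=1$, $R=\mathbb I_d$ and one scalar sensor, and we allow the state and control dimensions to grow. Firstly, approximating the optimal cost is EXPTIME-hard when the data are written in binary. For some $c>0$, no deterministic algorithm achieves a factor $2^{b^c}$ in time $2^{b^c}$ on all $b$-bit instances. With unary data and a polynomial factor, the problem is still PSPACE-hard (Theorem \ref{hard}). Secondly, the difficulty lies in the controls themselves: on suitable instances, the first action of every near optimal control answers the hard question with probability at least $3/4$ (Theorem \ref{first}). Thirdly, on an affine cube of initial states the value function can be close to any nonnegative continuous function (Theorem \ref{univ}). Finally, both complexity bounds are exact for the energy-constrained problem of \cite{SWXX} on our class of instances (Theorem \ref{upper}).

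Two observations drive the proof. Suppose that two controls inject independent noises with variances $a^2$ and $a'^2$. If the sensor sees only their sum and the cost charges for the first, the variance that cannot be cancelled is
$$\frac{a^2a'^2}{a^2+a'^2}.$$
When $a+a'=1$, it vanishes only for $a\in\{0,1\}$. So a convex cost can force a binary decision. The second observation is that control noise fed into unobserved oscillators turns a terminal cost into a periodic control weight. This gives a system with constant coefficients a clock.

With these tools we embed an arbitrary finite game against nature \cite{Pap}. The hard games come from the interactive proofs of Shamir \cite{Sha} and of Goldwasser, Kalai and Rothblum \cite{GKR}. The use of proof systems to create gaps in such games goes back at least to \cite{CFLS}. Stopping a control at an energy level and then changing the measure is taken from \cite{SWXX}. We use neither the existence theorem nor the maximum principle of that paper.

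Section \ref{s2} states the problem. Section \ref{s3} builds an LQ system from a game, and Section \ref{s4} shows that the two have nearly the same value. Section \ref{s5} derives the main results, and Section \ref{s6} concludes.

\section{Problem formulation}\label{s2}

Let $W$ and $\widetilde W$ be independent standard Brownian motions in $\R$ and $\R^d$. The state $X\in\R^n$ and the observation $Y\in\R^d$ satisfy
\begin{equation}\label{sys}
\left\{\begin{aligned}
dX&=(AX+Bu)\,dt+Cu\,dW,& X(0)&=x,\\
dY&=HX\,dt+d\widetilde W,& Y(0)&=0,
\end{aligned}\right.
\end{equation}
where $u$ takes values in $\R^d$. The cost functional is
$$J(u)=\E\Big\{\int_0^T\big[\langle GX,X\rangle+\langle Ru,u\rangle\big]dt+\langle G_1X(T),X(T)\rangle\Big\}.$$

\begin{definition}\rm
An admissible control is a weak solution of \eqref{sys}, on some filtered space $(\Omega,\cF,\{\cF_t\},\PP)$, in which $u$ is progressively measurable for the augmented filtration of $Y$ and $\E\int_0^T|u|^2dt<\infty$.
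\end{definition}

Following \cite{SWXX}, we consider two problems.

\medskip
{\bf Problem (SLQ).} Minimize $J$ over all admissible controls. The infimum is denoted by $V$, or by $V(x)$.

\medskip
{\bf Problem (O).} Given $K_c>0$, minimize $J$ over the admissible controls with $\int_0^T|u|^2dt\le K_c^2$ a.s. The infimum is denoted by $V^b$.

\medskip
Clearly $V\le V^b$. We take $K_c=1$ unless stated otherwise. The coefficients are called {\it standard} if they satisfy the following conditions, which imply the assumptions of \cite{SWXX}.

\medskip
\noindent{\bf (A1)} {\em $T=1$ and $R=\mathbb I_d$. The matrices $A,B,C,H,G,G_1$ are constant and rational, with $G\ge0$ and $G_1\ge0$.}

\medskip
\noindent{\bf (A2)} {\em $H$ has exactly one nonzero entry, and $A$ is the direct sum of a skew-symmetric matrix and a matrix whose square is zero.}

\medskip
Under (A2), $\|e^{At}\|\le1+\|A\|$ on $[0,1]$. A {\it standard instance} consists of standard coefficients and a rational $x$. It is written entry by entry, with numerators and denominators either all in binary or all in unary. For the complexity classes we refer to \cite{AB}.

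\begin{remark}\rm
In \cite{SWXX}, the filtration is generated by $(W,\widetilde W)$. Our lower bounds on $J$ hold for every filtration, and our upper bounds use controls adapted to $(W,\widetilde W)$. The results therefore hold under either convention.
\end{remark}

Given continuous weights $R_j(t)\ge1$, put
\begin{equation}\label{energy}
\cE(t)=\sum_{j=1}^d\int_0^tR_j(t')u_j(t')^2dt'.
\end{equation}

\begin{lemma}\label{gir}
Let $u$ be admissible.

{\rm(i)} For $c>0$, the control $\bar u=u1_{\{\cE<c\}}$ is admissible. It is a nonanticipative functional of its own observation, with weighted energy at most $c$ on every path.

{\rm(ii)} Let $h$ be progressively measurable with $\sup_t\E e^{\epsilon|h(t)|^2}<\infty$ for some $\epsilon>0$. Then $\exp(-\int_0^th^\top d\widetilde W-\frac12\int_0^t|h|^2dt')$ is a martingale. The condition holds for $h=HX$ if $\int_0^T|u|^2dt$ is bounded.
\end{lemma}

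\begin{proof}
Write $u(t)=U(t,Y)$, up to a $dt\otimes d\PP$-null set, with $U$ nonanticipative. Let $\bar U$ be $U$ switched off when its weighted energy reaches $c$. The observation $\bar Y$ produced by $\bar u$ agrees with $Y$ up to that time, so $\bar u(t)=\bar U(t,\bar Y)$. This proves (i).

In (ii), Jensen's inequality gives Novikov's condition on intervals of length $2\epsilon$, which suffices by \cite[Corollary 3.5.14]{KS}. If the energy is bounded, each coordinate of $e^{-At}X(t)$ is a bounded process plus a continuous martingale with bounded quadratic variation. It thus has Gaussian tail bounds, uniformly in $t$.
\end{proof}

\section{Embedding a finite game}\label{s3}

\subsection{Games against nature}

A {\it game} consists of a number $\nu\ge1$ of rounds, a linear form $\ell$ on $\R^q$ with dyadic rational coefficients, and a circuit of NAND gates
$$F:\{0,1\}^q\times\{0,1\}\times\{0,1\}^{q'}\to\{0,1\}^q.$$
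The initial position is $\mathsf y_0=0$. In round $k$, nature tosses a fair coin $\mathsf c_k$, the player sees it and chooses a move $\mathsf m_k$, and the position becomes $\mathsf y_k=F(\mathsf y_{k-1},\mathsf c_k,\mathsf m_k)$. The player loses $\ell(\mathsf y_\nu)^2$. We write $\val$ for the least expected loss, $|F|$ for the number of inputs and gates, and $\gamma=\max\{1,\sum_j|\ell_j|\}$.

A {\it play} is a sequence $(\mathsf c_k,\mathsf m_k)$ adapted to some filtration $\{\mathcal G_k\}$, such that $\mathsf c_k$ is fair and independent of $\mathcal G_{k-1}$. By backward induction, $\E[\ell(\mathsf y_\nu)^2|\mathcal G_k]$ is at least the value of the game started from $\mathsf y_k$ with $\nu-k$ rounds left. In particular, every play has expected loss at least $\val$.

We use two published results on public-coin interactive proofs. In such a proof the prover sees each coin as it is tossed, and the verifier reads the coins and the prover's bits once. Some prover makes the verifier accept a word of the language with probability at least $2/3$. No prover makes it accept any other word with probability above $1/3$.
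\begin{itemize}
\item Every language in PSPACE has such a proof with a polynomial-time verifier \cite{Sha}.
\item Every language in P has such a proof with a verifier that uses polynomial time and logarithmic space \cite{GKR}.
\end{itemize}

\begin{proposition}\label{games}
Let $\cL$ be a language in {\rm EXPTIME}. From a word $\omega$ and an integer $\gamma\ge2$ one can compute, in time polynomial in $|\omega|$ and $\log\gamma$, a game with $\ell(\mathsf y)=\gamma\mathsf y^{(1)}$ and $\nu$ in binary, such that
$$\val\le\tfrac12\quad\text{if }\omega\in\cL,\qquad \val\ge\tfrac12\gamma^2\quad\text{if }\omega\notin\cL.$$
If $\cL$ is in {\rm PSPACE}, then $\nu$ can be taken polynomial in $|\omega|$ and $\log\gamma$.
\end{proposition}

\begin{proof}
Pad each word $\omega$ to length $2^{|\omega|^c}$, with $c$ so large that the padded language is in P. The verifier of \cite{GKR} then makes $2^{|\omega|^{O(1)}}$ steps, and its configuration has $|\omega|^{O(1)}$ bits. Any symbol of the padded word is easily computed from $\omega$ and its address. So one step of the verifier is given by a circuit that can be constructed in polynomial time. For $\cL$ in PSPACE, use the verifier of \cite{Sha} without padding.

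Repeat the protocol $O(\log\gamma)$ times in sequence and take the majority. By the Azuma--Hoeffding inequality, both error probabilities are then at most $1/(2\gamma^2)$. Let one round of the game perform one step of this verifier, with the move supplying the prover's next bit. Encode the initial configuration by $0$, and keep halting configurations fixed. Let the first output bit of $F$ be $1$ unless the verifier has accepted.
\end{proof}

\subsection{The controlled system}\label{s32}

Fix a game. Let $L$ be a power of two such that
\begin{equation}\label{L}
L\ge\max\{L_0,\ \nu,\ 4|F|,\ \gamma^4\}\quad\text{and $L\ell$ has integer coefficients},
\end{equation}
where $L_0$ is a large absolute constant. The constants in $O(\cdot)$ are absolute, and estimates for vectors are meant componentwise. We have not optimized the exponents.

\medskip
{\it Bits.} Give each input and each gate of $F$ one bit. Three bits satisfy $b_3=\mathrm{NAND}(b_1,b_2)$ if and only if
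$$b_1+b_2+2b_3-b_4=2\quad\text{for some }b_4\in\{0,1\}.$$
Add one such auxiliary bit for each gate, and write these equations as $Mb=\mathbf 2$. Add also $31\log_2L$ digits $b^{(0)},b^{(1)},\dots$, and define the linear form
$$D(b)=L^{-30}\sum_j2^jb^{(j)}-L\,b_{\rm coin},$$
where $b_{\rm coin}$ is the coin input of $F$. On bit vectors, $D$ takes exactly the values in $L^{-30}\Z\cap[-L,L)$, and it is negative if and only if $b_{\rm coin}=1$. The absolute values of its coefficients sum to at most $2L$. The total number $N$ of bits is at most $L$. Let $\In,\Out:\R^N\to\R^q$ select the coordinates of the old and the new position.

\medskip
{\it Dynamics.} We first work on a long horizon $T=\sigma^2\in[2\pi\nu,2\pi\nu+1]$, with $0<\sigma\in L^{-1}\Z$. The control and the state are
$$u=(v_0,v,v',\rho,\psi,f_0,f_1),\qquad X=(1,w,y,s,r,p_0,p_1),\qquad w=(z_0,z,z',g).$$
Here $v,v',z,z'\in\R^N$ and $y\in\R^q$, while $v_0,\psi,z_0,g,s,r$ are scalars. The first coordinate of $X$ is constantly $1$, and the others start at $0$. Put
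$$\alpha=v_0+\sum_{i=1}^N(v_i+v_i'),\qquad\beta=\sum_{i=1}^Nv_i,$$
$$\Phi(w,y)=\big(z_0-1,\ \ z+z'-\mathbf 1,\ \ Mz-\mathbf 2,\ \ y-\Out z,\ \ g-D(z)\big).$$
Note that $\Phi$ is linear in $X$. The system is
\begin{equation}\label{aux}
\left\{\begin{aligned}
dw&=\big[L^{75}(v_0,v,v',0)+\rho\big]dt+(0,0,0,v_0)\,dW,\\
dy&=L^{75}(\Out-\In)v\,dt,\\
ds&=\alpha\,dW,\qquad dr=\psi\,dt+\beta\,dW,\\
dp_0&=(w+f_0)\,dt,\qquad dp_1=(\Phi(w,y)+f_1)\,dt,\\
dY_1&=L^{60}s\,dt+d\widetilde W_1,\qquad Y_j=\widetilde W_j\quad(j\ge2).
\end{aligned}\right.
\end{equation}
The cost is $J(u)=\E\Psi$, where
\begin{equation}\label{Psi}
\Psi=L^{-6}\cE(T)+L^{40}\Big(\int_0^T(|p_0|^2+|p_1|^2)\,dt+r(T)^2\Big)+\ell(y(T))^2
\end{equation}
and $\cE$ is given by \eqref{energy} with the periodic weights defined next.

\medskip
{\it Weights.} Round $k\in\{1,\dots,\nu\}$ is the interval $[2\pi(k-1),2\pi k]$. We call $t-2\pi(k-1)$ its local time. We attach a trigonometric polynomial $P_j$ to each coordinate $u_j$.

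Call $v_0,v_i,v_i'$ the {\it noisy controls}. The centre of $v_i$ is $t_i=2+i/(2N)$, for $0\le i\le N$, and the centre of $v_i'$ is $t_i'=t_i+2L^{-140}$. A noisy control with centre $t_*$ receives
$$P(t)=L^{300}\big(1-\cos(t-t_*)\big).$$
Thus $|P|\le1$ within distance $L^{-150}$ of $t_*+2\pi\Z$, and
\begin{equation}\label{Plow}
P(t)\ge\tfrac15L^{300}\operatorname{dist}(t,t_*+2\pi\Z)^2 .
\end{equation}
The {\it windows} $I_{k,i}$ and $I_{k,i}'$ are the intervals of round $k$ with radius $L^{-140}$ and local centres $t_i$ and $t_i'$. They are adjacent, and their union $\cB_{k,i}$ is called a {\it burst}. Let $\cB$ be the union of all bursts with $1\le k\le\nu$ and $0\le i\le N$.

To the coordinates of $f_0$, $f_1$ and $(\rho,\psi)$ we assign the {\it arcs} $[0,1]$, $[3,4]$ and $[0,4]$, respectively. A coordinate with arc $[t_*-a,t_*+a]$ receives
$$P(t)=\big(1+\cos(t-t_*)-\cos(a+\tfrac14)\big)^{\kappa},\qquad\kappa=120\log_2L.$$
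On the arc the base exceeds $1.14>2^{1/6}$. Hence, modulo $2\pi$,
\begin{equation}\label{arc}
P\ge L^{20}\ \text{ on the arc},\qquad |P|\le1\ \text{ at distance at least $\tfrac14$ from it}.
\end{equation}

Expand each $P_j$ in the functions $\cos l(T-t)$ and $\sin l(T-t)$, $0\le l\le\kappa$. The coefficients are bounded by $L^{O(1)}$. Replace each of them by a multiple of $1/L$ within distance $2/L$. This gives
$$\widetilde P_j(t)=\sum_{l=0}^\kappa\big[c_{jl}\cos l(T-t)+c_{jl}'\sin l(T-t)\big],\qquad|\widetilde P_j-P_j|\le1 .$$
We set $R_j=1+\widetilde P_j^2$, so that
\begin{equation}\label{R}
R_j\ge\max\{1,\tfrac12P_j^2\},\qquad R_j\le5\ \text{ wherever }|P_j|\le1 .
\end{equation}

The intended behaviour in a round is as follows. At local times $[0,1]$ the cost enforces $w=0$. During the bursts, $g$ receives a Gaussian number and the controller writes bits into $z$. At local times $[3,4]$ the cost enforces $\Phi=0$, which says that these bits describe a legal move. Then $\rho$ resets $w$, and $\psi$ cancels the noise in $r$.

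\subsection{Removing the time dependence}

\begin{lemma}\label{const}
There is a standard instance whose admissible controls $\hat u$ correspond one-to-one to those of \eqref{aux}--\eqref{Psi}, with equal costs, through
$$\hat u(t)=\sigma L^{-3}u(Tt),\qquad t\in[0,1].$$
Moreover, $\int_0^1|\hat u|^2dt\le L^{-6}\cE(T)$. The instance can be computed in time $(|F|+\log L)^{O(1)}$, and its numerators and denominators are at most $L^{O(1)}$ in absolute value.
\end{lemma}

\begin{proof}
For each $j$ and $0\le l\le\kappa$, add an unobserved state $\zeta_{jl}\in\mathbb C=\R^2$ with
$$d\zeta_{jl}=\mathrm il\,\zeta_{jl}\,dt+u_j\,dW,\qquad\zeta_{jl}(0)=0 .$$
Then $\zeta_{jl}(T)=\int_0^Te^{\mathrm il(T-t)}u_j\,dW$, and It\^o's isometry gives
$$\E\Big(\sum_l\big[c_{jl}\operatorname{Re}\zeta_{jl}(T)+c_{jl}'\operatorname{Im}\zeta_{jl}(T)\big]\Big)^2=\E\int_0^T\widetilde P_j^2u_j^2\,dt .$$
So $\E\cE(T)$ is $\E\int_0^T|u|^2dt$ plus the expectation of a nonnegative quadratic form in the terminal state. All coefficients are now constant. The drift matrix of the new states is skew-symmetric. That of \eqref{aux} has square zero, because $p_0,p_1$ are the only states whose drift depends on $X$, and they occur in no drift.

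Finally, pass to $X(Tt)$, $W(Tt)/\sigma$, $\widetilde W(Tt)/\sigma$ and $Y(Tt)/\sigma$. This replaces $(A,B,C,H,G)$ by $(TA,\sigma L^3B,L^3C,\sigma H,TG)$, the horizon by $1$, and the control weight by $\mathbb I_d$. The remaining assertions follow from the explicit formulas.
\end{proof}

\section{Comparison of the two values}\label{s4}

In this section, we work with \eqref{aux}--\eqref{Psi}. We first turn a strategy into a control. Then we extract a play from an arbitrary control of moderate cost.

\subsection{From a strategy to a control}

\begin{lemma}\label{honest}
There is an admissible control with $L^{-6}\cE(T)\le1$ on every path and $J(u)\le\val+O(1/L)$.
\end{lemma}

\begin{proof}
A {\it pulse} of a noisy control with centre $t_*$ is the value $L^{75}$ at local times $[t_*,t_*+L^{-150}]$. It has $L^2$-norm $1$, and it raises the corresponding coordinate of $(z_0,z,z')$ by $1$. We emit exactly one pulse in each burst, chosen before the burst begins. The noisy controls vanish otherwise. Thus the increment $\xi_{k,i}$ of $s$ over $\cB_{k,i}$ is standard normal.

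Take the increment of $Y_1$ over the interval of length $L^{-30}$ just after the burst. Subtract its increment over the interval of the same length just before the burst, and divide by $L^{30}$. This {\it reading} equals $\xi_{k,i}$ plus an independent $N(0,2L^{-90})$ error. Round it down to $L^{-30}\Z$, clip it to $[-L,L-L^{-30}]$, and call the result $\hat\xi_{k,i}$. Then
$$\|\hat\xi_{k,i}-\xi_{k,i}\|_{L^2(\PP)}=O(L^{-30}).$$

In round $k$ we first pulse $v_0$. The variables $\mathsf c_k=1_{\{\hat\xi_{k,0}<0\}}$ are independent fair coins. Let $\mathsf m_k$ be the move of an optimal deterministic strategy. Let $b_k\in\{0,1\}^N$ be the solution of $Mb_k=\mathbf2$ with inputs $(\mathsf y_{k-1},\mathsf c_k,\mathsf m_k)$ and $D(b_k)=\hat\xi_{k,0}$. For $i\ge1$, we pulse $v_i$ if $b_{k,i}=1$, and $v_i'$ otherwise.

Let $\hat g$ start at $0$, have the same drift as $g$, and jump by $\hat\xi_{k,0}$ when that reading is complete. The controller knows $\hat w=(z_0,z,z',\hat g)$ and $y$. At local times $[5,6]$, use the constant $\rho$ that brings $\hat w$ to zero, and $\psi=-\sum_{i\ge1}b_{k,i}\hat\xi_{k,i}$. At other times put $\rho=0$ and $\psi=0$. At all times put
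$$f_0=-\hat w,\qquad f_1=-\Phi(\hat w,y).$$
The control depends on finitely many successive readings, so it is well defined and admissible.

By induction on $k$, we have $\hat w=0$ from each reset until the next burst. We also have $y=\mathsf y_k$ and $\Phi(\hat w,y)=0$ at local times $[2.6,5]$ of round $k$. By \eqref{arc}, each $u_j$ is therefore nonzero only where $|P_j|\le1$. The pulses have total squared $L^2$-norm $\nu(N+1)$, and the Euclidean norm of $(\rho,\psi,f_0,f_1)$ is $O(L^2)$. Since $T=O(L)$, \eqref{R} gives $\cE(T)=O(L^5)$.

Each of $dp_0/dt$ and $dp_1/dt$ has a single nonzero coordinate, namely $g-\hat g$. Its $L^2(\PP)$-norm is $O(L^{-29})$, except on a set of times of measure $O(L^{-29})$, where it is $O(1)$. Hence $p_0(t)$ and $p_1(t)$ have $L^2(\PP)$-norm $O(L^{-28})$. So does
$$r(T)=\sum_k\sum_{i\ge1}b_{k,i}(\xi_{k,i}-\hat\xi_{k,i}).$$
The middle term of \eqref{Psi} thus has expectation $O(L^{-15})$. Finally, $y(T)=\mathsf y_\nu$.
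\end{proof}

\subsection{From a control to a play}\label{s42}

Fix an admissible control with cost $J_*\le L$. By Markov's inequality, $\Psi<L^2$ with probability at least $1-1/L$. On this event $\cE(T)<L^8$, so nothing changes there if we stop the control when $\cE$ reaches $L^8$. From now on all processes refer to the stopped control, which is admissible by Lemma \ref{gir}. Thus $\cE(T)\le L^8$ always,
\begin{equation}\label{small}
\int_0^T(|p_0|^2+|p_1|^2)\,dt+r(T)^2\le L^{-38}
\end{equation}
with probability at least $1-1/L$, and
\begin{equation}\label{loss}
\E\min\{\ell(y(T))^2,\gamma^2\}\le J_*+\gamma^2/L .
\end{equation}

We use Lemma \ref{gir} to define two equivalent measures. The measure $\Q$ removes the drift of $Y$ at all times, so that $(W,Y)$ is a $\Q$-Brownian motion. The measure $\PP'$ removes it only during the bursts. Then
\begin{equation}\label{dens}
\frac{d\PP'}{d\Q}=\exp\Big\{\int_{[0,T]\setminus\cB}L^{60}s\,dY_1-\frac12\int_{[0,T]\setminus\cB}L^{120}s^2dt\Big\}.
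\end{equation}
The set $\cB$ has measure $O(L^{-138})$, and $\E s(t)^2\le(2N+1)L^8$. So the relative entropy satisfies
$$\KL(\PP\,|\,\PP')=\tfrac12L^{120}\,\E\int_\cB s^2dt=O(L^{-9}).$$
By Pinsker's inequality, $\PP$ and $\PP'$ differ by $O(L^{-4})$ in total variation. We say that a statement holds {\it with high probability} if it holds for all $k$ and $i$ simultaneously, outside an event of $\PP'$-probability $O(1/L)$. In particular, \eqref{small} holds with high probability.

Next, we record what the energy bound implies on every path. Let $u_j$ be a noisy control, and let $\mathcal O_j$ be the complement in $[0,T]$ of its own windows. By \eqref{Plow}, $P_j\ge L^{20}/5$ on $\mathcal O_j$, and
$$\int_{\mathcal O_j}P_j^{-2}dt=O\Big(\nu L^{-600}\int_{L^{-140}}^\infty t^{-4}dt\Big)=O(L^{-179}).$$
Hence \eqref{R} and the Cauchy--Schwarz inequality give
\begin{equation}\label{leak}
\|u_j\|_{L^2(\mathcal O_j)}=O(L^{-16}),\qquad L^{75}\int_{\mathcal O_j}|u_j|\,dt=O(L^{-10}).
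\end{equation}
For every other coordinate, \eqref{arc} gives in each round
\begin{equation}\label{leak2}
\int_{\text{arc of }u_j}|u_j|\,dt=O(L^{-16}).
\end{equation}
Define
$$a_{k,i}=L^{75}\int_{I_{k,i}}v_i\,dt,\qquad a_{k,i}'=L^{75}\int_{I_{k,i}'}v_i'\,dt,\qquad\xi_k=\int_{I_{k,0}}v_0\,dW.$$
Write $a_k=(a_{k,1},\dots,a_{k,N})$, define $a_k'$ likewise, and put $a_0=0$. The windows have length $2L^{-140}$, so
\begin{equation}\label{var}
\|v_i\|_{L^2(I_{k,i})}\ge\tfrac12L^{-5}|a_{k,i}|,\qquad\|v_i'\|_{L^2(I_{k,i}')}\ge\tfrac12L^{-5}|a_{k,i}'| .
\end{equation}

The first lemma says that the linear constraints are enforced.

\begin{lemma}\label{lin}
With high probability, $D(a_k)=\xi_k+O(L^{-9})$, and the relations
$$a_{k,0}=1,\quad a_k+a_k'=\mathbf1,\quad Ma_k=\mathbf2,\quad\In a_k=\Out a_{k-1},\quad y(T)=\Out a_\nu$$
hold up to errors $O(L^{-10})$.
\end{lemma}

\begin{proof}
Let $\mathcal O$ be the complement of the windows of $v_0$. By \eqref{leak} and Doob's inequality, $\sup_t|\int_0^t1_{\mathcal O}v_0\,dW|\le L^{-10}$ with high probability. We assume this and \eqref{small}.

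Let $\chi(t)=6t(1-t)$, a probability density on $[0,1]$ that vanishes at both ends. Let $w_k^0$ be the average of $w$ over the local times $[0,1]$ of round $k$, with respect to the translate of $\chi$. Let $w_k^1$ and $y_k^1$ be the corresponding averages over $[3,4]$. Integrate the equations for $p_0$ and $p_1$ by parts against these densities. By \eqref{small} and \eqref{leak2}, and since $\Phi$ is affine,
\begin{equation}\label{checks}
w_k^0=O(L^{-16}),\qquad\Phi(w_k^1,y_k^1)=O(L^{-16}).
\end{equation}
The bursts between these two intervals are exactly those of round $k$, and both intervals lie in the arc of $\rho$. So \eqref{aux}, \eqref{leak} and \eqref{leak2} give
$$w_k^1-w_k^0=(a_{k,0},a_k,a_k',\xi_k)+O(L^{-10}).$$
Inserting this in \eqref{checks} proves the assertion on $D$, the first three relations, and $y_k^1=\Out a_k+O(L^{-10})$. With $y_0^1=0$, \eqref{leak} also gives
$$y_k^1-y_{k-1}^1=(\Out-\In)a_k+O(L^{-10}),\qquad y(T)=y_\nu^1+O(L^{-10}).$$
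The last two relations follow.
\end{proof}

The next lemma is where partial observation creates discreteness.

\begin{lemma}\label{bits}
With high probability, $\min\{|a_{k,i}|,|a_{k,i}'|\}<L^{-8}$ for all $k$ and all $i\ge1$.
\end{lemma}

\begin{proof}
Fix $k$ and $i\ge1$, and write $\cB_{k,i}=[t_-,t_+]$. Let $\lambda\alpha$ be the orthogonal projection of $\beta$ onto $\R\alpha$ in $L^2(\cB_{k,i})$, with $\lambda=0$ if $\alpha$ vanishes there. Put
$$\delta=\|\beta-\lambda\alpha\|_{L^2(\cB_{k,i})},\qquad\Xi=\int_{\cB_{k,i}}\beta\,dW-\lambda\int_{\cB_{k,i}}\alpha\,dW .$$
Let $\mathcal H$ be the completed $\sigma$-field generated by the whole path of $Y$, the path of $W$ on $[0,t_-]$, the increments of $W$ on $[t_+,T]$, and $\int_{\cB_{k,i}}\alpha\,dW$.

Under $\Q$, all controls are functions of $Y$, and $W$ is independent of $Y$. Given $Y$, the integrals above are Wiener integrals. By orthogonality, the conditional law of $\Xi$ given $\mathcal H$ is $N(0,\delta^2)$. Outside $\cB_{k,i}$ the process $s$ is $\mathcal H$-measurable, and hence so is the density \eqref{dens}. The conditional law of $\Xi$ is therefore the same under $\PP'$. Since $r(T)-\Xi$ is $\mathcal H$-measurable, the bound on the Gaussian density gives
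$$\PP'\big(|r(T)|\le L^{-19},\ \delta\ge L^{-14}\big)\le L^{-5}.$$
There are at most $L^2$ pairs $(k,i)$. By \eqref{small}, with high probability $\delta<L^{-14}$ for all of them.

Suppose now that $|a_{k,i}|$ and $|a_{k,i}'|$ are both at least $L^{-8}$. By \eqref{leak}, the function $\beta-\lambda\alpha$ equals $(1-\lambda)v_i$ on $I_{k,i}$ and $-\lambda v_i'$ on $I_{k,i}'$, up to errors of $L^2$-norm $(1+|\lambda|)O(L^{-15})$. Also, $\max\{|1-\lambda|,|\lambda|\}\ge(1+|\lambda|)/3$. Thus \eqref{var} yields
$$\delta\ge(1+|\lambda|)\big(\tfrac16L^{-13}-O(L^{-15})\big)\ge L^{-14}.$$
This completes the proof.
\end{proof}

Define $b_k\in\{0,1\}^N$ by $b_{k,i}=1_{\{a_{k,i}\ge1/2\}}$, and put $b_0=0$. By Lemmas \ref{lin} and \ref{bits}, with high probability
\begin{equation}\label{exact}
\begin{gathered}
a_k=b_k+O(L^{-8}),\qquad Mb_k=\mathbf2,\qquad\In b_k=\Out b_{k-1},\\
D(b_k)=\xi_k+O(L^{-7}),\qquad y(T)=\Out b_\nu+O(L^{-8}).
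\end{gathered}
\end{equation}
Two of these relations are exact because both sides are integers. It remains to show that the controller cannot bias the coins, although it generates them itself.

\begin{lemma}\label{coins}
There are $\cF_{2\pi k}$-measurable bits $\mathsf c_k$ which, under $\PP'$, are fair and independent of $\cF_{2\pi(k-1)}$, and which equal $b_{k,\rm coin}$ with high probability.
\end{lemma}

\begin{proof}
Write $I=I_{k,0}=[t_-,t_+]$. Under $\PP'$, the increments of $(W,Y)$ on $I$ form a standard Brownian motion independent of $\cF_{t_-}$. Given $\cF_{t_-}$ and the path of $Y$ on $I$, the variable $\xi_k$ therefore has law $N(0,\|v_0\|_{L^2(I)}^2)$. Put $\mathsf c_k=1_{\{\xi_k<0\}}$ if this variance is positive, and $\mathsf c_k=1_{\{W(t_+)<W(t_-)\}}$ otherwise. In both cases $\mathsf c_k$ is conditionally fair.

Let $c$ be the constant in the $O(L^{-7})$ term of \eqref{exact}. By \eqref{var},
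$$\PP'\big(a_{k,0}\ge\tfrac12,\ |\xi_k|\le cL^{-7}\big)=O(L^{-2}).$$
Sum over $k\le\nu\le L$ and use Lemma \ref{lin}. With high probability, $\xi_k$ is nonzero and $D(b_k)$ has its sign. Then $b_{k,\rm coin}=\mathsf c_k$.
\end{proof}

Let $\mathsf m_k$ consist of the move coordinates of $b_k$. Under $\PP'$, the sequence $(\mathsf c_k,\mathsf m_k)$ is a play for the filtration $\{\cF_{2\pi k}\}$. Let $\mathsf y_k$ be its positions. By \eqref{exact}, Lemma \ref{coins} and induction, with high probability $\mathsf y_k=\Out b_k$ for all $k$, and so $y(T)=\mathsf y_\nu+O(L^{-8})$. Since $\ell(\mathsf y_\nu)^2\le\gamma^2$, it follows from \eqref{loss} and the total variation bound that
\begin{equation}\label{play}
\val\le\E^{\PP'}\ell(\mathsf y_\nu)^2\le J_*+O(\gamma^2/L).
\end{equation}
A control with cost above $L$ has cost above $\val$ anyway. Combining this with Lemmas \ref{const} and \ref{honest}, and using $\gamma^4\le L$, we obtain the following theorem.

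\begin{theorem}\label{sim}
For every game and every power of two $L$ satisfying \eqref{L}, the standard instance of Lemma \ref{const} satisfies, with $K_c=1$,
$$\val-O(L^{-1/2})\le V\le V^b\le\val+O(L^{-1}).$$
\end{theorem}

\section{Limits on near optimal controls}\label{s5}

\subsection{Lower bounds for Problem (SLQ)}

\begin{theorem}\label{hard}
Given a standard instance and an integer $\Gamma\ge2$, consider the task of distinguishing
$$V\le V^b\le1\qquad\text{from}\qquad V^b\ge V\ge\Gamma .$$

{\rm(i)} It is {\rm EXPTIME}-hard for binary input and {\rm PSPACE}-hard for unary input. In the reductions, $\Gamma$ may be any prescribed integer of polynomial length in the respective encoding.

{\rm(ii)} There is $c>0$ such that no deterministic algorithm running in time $O(2^{b^c})$ returns, for every binary standard instance of length $b$, a number between $2^{-b^c}V$ and $2^{b^c}V$.
\end{theorem}

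\begin{proof}
Let $\cL$ be in EXPTIME and let $\omega$ be a word. Apply Proposition \ref{games} with $\gamma=8\Gamma$, and take the least power of two $L$ satisfying \eqref{L}. By Theorem \ref{sim}, $V^b\le1$ if $\omega\in\cL$, and $V\ge\Gamma$ otherwise. The construction takes time polynomial in $|\omega|$ and $\log\Gamma$. If $\cL$ is in PSPACE, then $L$ itself is polynomial in $|\omega|$ and $\Gamma$, so the instance has polynomial length in unary. This proves (i).

By the time hierarchy theorem \cite{AB}, some $\cL$ in EXPTIME cannot be decided in time $O(4^{|\omega|})$. Take $\Gamma=2^{3|\omega|}$, and choose $c$ such that the instance has length $b\le|\omega|^{1/c}$ for all long words. An algorithm as in (ii) would return at most $2^{|\omega|}$ if $\omega\in\cL$, and at least $2^{2|\omega|}$ otherwise. It would decide $\cL$ in time $O(2^{|\omega|})$, a contradiction.
\end{proof}

One might still hope to produce a near optimal control without learning its cost. The next result shows that such a control reveals the answer by its first action.

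\begin{theorem}\label{first}
Let $\cL$ be in {\rm EXPTIME}. From a word $\omega$ and an integer $\Gamma\ge2$ in binary, one can compute in polynomial time a binary standard instance with $V\le1$, an index $j$, and rationals $t_*\in(0,1)$ and $\lambda_*>0$ with the following property. Every admissible $u$ with $J(u)\le\Gamma$ satisfies
$$\PP\Big(\int_0^{t_*}u_j\,dt\ge\lambda_*\Big)\ \begin{cases}\ge3/4,&\omega\in\cL,\\ \le1/4,&\omega\notin\cL.\end{cases}$$
In particular, this holds for every $\epsilon$-optimal control with $\epsilon\le1$.
\end{theorem}

\begin{proof}
Take the games of Proposition \ref{games}, with $\gamma=8\Gamma$, for $\cL$ and for its complement. Lengthen one of them so that they have equally many rounds. Form a new game with one extra round at the start, in which the coin is ignored. One bit of the first move, say bit $i$, selects the game for $\cL$ if it is $1$ and the other game if it is $0$. The correct selection leaves a value at most $1/2$, and the wrong one leaves a value at least $\gamma^2/2$. With the least $L$ as before, Theorem \ref{sim} gives $V\le1$.

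Let $J(u)\le\Gamma$. By \eqref{play}, the extracted play makes the wrong selection with $\PP'$-probability at most $2(\Gamma+1)/\gamma^2<1/8$. By \eqref{leak} and \eqref{exact}, with high probability
$$L^{75}\int_0^6v_i\,dt=b_{1,i}+O(L^{-8}).$$
Returning to $\PP$ and to the unstopped control changes probabilities by $O(1/L)$. In view of the rescaling in Lemma \ref{const}, we take $j$ to be the index of $v_i$, $t_*=6/\sigma^2$ and $\lambda_*=1/(2\sigma L^{78})$.
\end{proof}

\subsection{The shape of the value function}

The same construction gives an obstruction that does not refer to computation.

\begin{theorem}\label{univ}
Let $\phi:[0,1]^m\to[0,\infty)$ be continuous and let $\epsilon>0$. There are standard coefficients, in dimensions depending on $\phi$ and $\epsilon$, such that
$$\big|V(1,\theta,0,\dots,0)-\phi(\theta)\big|\le\epsilon\qquad\text{for all }\theta\in[0,1]^m .$$
\end{theorem}

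\begin{proof}
By uniform continuity, there are a negative power of two $\tau$ and a function $\phi_\tau$ on $(\tau\Z\cap[0,1))^m$, with nonnegative dyadic rational values, such that
\begin{equation}\label{mod}
|\phi_\tau(\vartheta)^2-\phi(\theta)|\le\epsilon/2\qquad\text{whenever }|\vartheta-\theta|_\infty\le2\tau .
\end{equation}
Consider the following game with one round. The move is the binary expansion of a grid point $\vartheta$, the new position is the binary expansion of $\phi_\tau(\vartheta)$, and $\ell$ evaluates that expansion. The loss is $\phi_\tau(\vartheta)^2$.

We make three additions to Section \ref{s32}. Add $m$ constant state coordinates $\theta_j$, placed after the first coordinate. For each $j$, add bits that continue the expansion of $\vartheta_j$ to a number $D_j(b)\in L^{-30}\Z\cap[0,1)$, so that $0\le D_j(b)-\vartheta_j<\tau$. Append the components $\theta_j-D_j(z)$ to $\Phi$. For large $L$ we still have $N\le L$. Lemma \ref{const} gives standard coefficients that do not depend on $\theta$.

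In Lemma \ref{honest}, choose the move and the new bits such that $|D_j(b_1)-\theta_j|\le L^{-30}$. In the definition of $f_1$, use $D_j(b_1)$ in place of $\theta_j$. The new coordinates of $p_1$ are then $O(L^{-30})$, and all other estimates are unchanged. By \eqref{mod},
$$V\le\phi(\theta)+\epsilon/2+O(1/L).$$

Section \ref{s42} applies as written. The new components of \eqref{checks}, together with \eqref{exact}, give $D_j(b_1)=\theta_j+O(L^{-8})$ with high probability. For large $L$ the extracted move then satisfies $|\vartheta-\theta|_\infty\le2\tau$, so $\ell(\mathsf y_1)^2\ge\phi(\theta)-\epsilon/2$. Note also that $\phi(\theta)-\epsilon/2\le\gamma^2\le L$ by \eqref{mod}. The second inequality in \eqref{play} now gives
$$V\ge\phi(\theta)-\epsilon/2-O(\gamma^2/L).$$
Both bounds are uniform in $\theta$, and it remains to take $L$ large.
\end{proof}

\subsection{A matching upper bound for Problem (O)}

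Finally, we show that Theorem \ref{hard}(i) is sharp for Problem (O). The algorithm is ordinary dynamic programming on a discretized Kalman filter (for time discretization of general partially observed problems, see \cite{LTT}). What needs proof is that the errors are polynomial in the size of the coefficients.

\begin{theorem}\label{upper}
Let {\rm(A1)} hold, and let $x$ and $K_c$ be rational. Let an integer $\Lambda\ge2$ be given that bounds $n$, $d$, $1/\epsilon$, $\sup_{0\le t\le1}\|e^{At}\|$, and the absolute values of all numerators and denominators in the data. Then $V^b$ can be computed within $\epsilon$ in time $\Lambda^{O((n+d)^2)}$. It can also be computed within $\epsilon$ in space $\Lambda^{O(1)}$.

Consequently, for standard instances with $K_c=1$, the promise problem of distinguishing $V^b\le1$ from $V^b\ge\Gamma\ge2$ is {\rm EXPTIME}-complete in binary and {\rm PSPACE}-complete in unary.
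\end{theorem}

\begin{proof}
Write $a\lesssim b$ for $a\le\Lambda^{O(1)}b$. A {\it rule} is a nonanticipative functional of the observations with energy at most $K_c^2$ on every path. By Lemma \ref{gir}, every control of Problem (O) is given by a rule.

We compare a chain of models. In each of them, the state, the drift $h$ of the observation and the realized cost $\Psi$ are functions of the observation record and of the Gaussian noises driving the state. Run one rule in two models, and let $\PP_1,\PP_2$ be the joint laws of the record and these noises. By Girsanov's theorem and Lemma \ref{gir}, or by the chain rule in discrete time,
$$\KL(\PP_1|\PP_2)=\tfrac12\E_1\int_0^1|h_1-h_2|^2dt .$$
Since $\int(\sqrt{d\PP_1}-\sqrt{d\PP_2})^2\le\KL(\PP_1|\PP_2)$, the Cauchy--Schwarz inequality gives
$$|\E_1\Psi_1-\E_2\Psi_2|\le\E_1|\Psi_1-\Psi_2|+\big[2\KL(\PP_1|\PP_2)\,(\E_1\Psi_2^2+\E_2\Psi_2^2)\big]^{1/2}.$$
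Under either law the noises are standard and the control is adapted with bounded energy. So the states below have fourth moments $\lesssim1$. We obtain the following principle.

\smallskip
$(*)$ {\it Suppose that the states and the observation drifts differ by $\lesssim\eta$ in $L^2(dt\otimes d\PP_1)$, and that the terminal states and the energies differ by $\lesssim\eta$ in $L^2(\PP_1)$. Then the expected costs differ by $\lesssim\eta$.}

\smallskip
{\it Step 1: decisions at grid times.} Let $1/\Delta$ be an integer. Given a rule, apply it to the delayed record $W^\circ(t\wedge\Delta)+Y((t-\Delta)^+)$, where $W^\circ$ is an independent Brownian motion in $\R^d$. This record has drift $1_{\{t>\Delta\}}HX(t-\Delta)$, and its noise is a Brownian motion independent of $W$. By It\^o's isometry and Fubini's theorem,
$$\E\int_\Delta^1|X(t)-X(t-\Delta)|^2dt\lesssim\Delta .$$
So by $(*)$ the cost changes by $\lesssim\sqrt\Delta$. Fix a path of $W^\circ$ for which the conditional cost is at most its mean. The resulting rule chooses its whole waveform on $[k\Delta,(k+1)\Delta)$ at time $k\Delta$. Every rule of this kind is admissible, so we may restrict attention to them.

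\smallskip
{\it Step 2: discrete time.} In both the cost and the observation, replace $X$ on the $k$th interval by $x_k$, and $X(1)$ by $x_{1/\Delta}$, where
$$x_0=x,\qquad x_{k+1}=e^{A\Delta}\Big(x_k+\int_{k\Delta}^{(k+1)\Delta}(Bu\,dt+Cu\,dW)\Big).$$
The same estimate and $(*)$ show that the cost changes by $\lesssim\sqrt\Delta$. The waveform now matters only through
$$a=\Delta^{-1/2}\int u\,dt\in\R^d\quad\text{and}\quad S\in\R^{d\times d}\ \text{ with }\ SS^\top=\int uu^\top dt-aa^\top .$$
It adds mean $\sqrt\Delta Ba$ and covariance $C(aa^\top+SS^\top)C^\top$, and uses energy $|a|^2+\operatorname{tr}SS^\top$. Every pair $(a,S)$ is realized by expanding $u$ in $d+1$ orthonormal functions, the first of which is constant.

The record on the $k$th interval consists of $o_k=\sqrt\Delta Hx_k+N(0,\mathbb I_d)$ and an independent Brownian bridge. The bridges can be fixed as in Step 1. Choose $1/\Delta=\Lambda^{O(1)}$ such that the total error so far is at most $\epsilon/3$.

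\smallskip
{\it Step 3: finitely many states.} Let $1/\eta$ be a large integer. Execute each action $(a,S)$ with its entries rounded toward zero to $\eta\Z$. This preserves the energy bound. By $(*)$, restricting to such actions changes the value by $\lesssim\eta$.

Suppose that $x_k$ has conditional law $N(\mu,\Sigma)$ given $o_0,\dots,o_{k-1}$. The normalized innovation
$$\iota=(\mathbb I_d+\Delta H\Sigma H^\top)^{-1/2}(o_k-\sqrt\Delta H\mu)$$
is standard normal and independent of the past observations. By the Kalman recursion, the next conditional law is $N(\mu^++K\iota,\Sigma^+)$. Here $\mu^+,K,\Sigma^+$ are explicit functions of $(\mu,\Sigma,a,S)$, and $KK^\top\le e^{A\Delta}\Sigma e^{A^\top\Delta}$.

Let $\hat\iota$ be $\iota$ rounded down to $\eta\Z^d$. By a fixed numerical procedure, compute $\mu'\in\eta\Z^n$ with $|\mu'-\mu^+-K\hat\iota|\lesssim\eta$. Compute also a symmetric $\Sigma'$ with entries in $\eta^2\Z$ such that $\Sigma'\ge\Sigma^+$ and $\|\Sigma'-\Sigma^+\|\lesssim\eta^2$. For this, approximate each entry within $\eta^2$ and add $n\eta^2\mathbb I_n$.

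Now modify the model by adding to $x_{k+1}$ the vector $\mu'-\mu^+-K\iota$ and a fresh Gaussian noise with covariance $\Sigma'-\Sigma^+$. In the modified model the next conditional law is exactly $N(\mu',\Sigma')$. Conditioning decreases covariances, so $\|\Sigma\|\lesssim1$ and $\|K\|\lesssim1$ throughout. All the added terms together are thus $\lesssim\eta$ in $L^4$, and by $(*)$ the value changes by $\lesssim\eta$.

Finally, stop charging costs once $|\mu|$ or $|\hat\iota|$ exceeds $1/\eta$. This event has probability $\lesssim\eta^2$, so the value again changes by $\lesssim\eta$. Choose $1/\eta=\Lambda^{O(1)}$ such that the errors of this step total at most $\epsilon/3$.

\smallskip
{\it Step 4: evaluation.} We have reached a Markov decision problem with $1/\Delta$ stages, whose state consists of $\mu$, $\Sigma$ and the energy used. The numbers of states, actions and values of $\hat\iota$ are $\Lambda^{O((n+d)^2)}$. The stage cost is
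$$\Delta\big(\langle G\mu,\mu\rangle+\operatorname{tr}G\Sigma\big)+|a|^2+\operatorname{tr}SS^\top,$$
and the terminal cost is $\langle G_1\mu,\mu\rangle+\operatorname{tr}G_1\Sigma$. The probability of each $\hat\iota$ is a product of one-dimensional Gaussian integrals. These quantities can be computed to $O((n+d)^2\log\Lambda)$ bits in time $\Lambda^{O(1)}$, which is enough for a total numerical error of $\epsilon/3$.

Backward induction with a table gives the time bound. Depth-first evaluation of the same recursion has depth $1/\Delta$ and stores $\Lambda^{O(1)}$ bits at each level, which gives the space bound.

For standard instances and $\epsilon=1/3$, condition (A2) lets us take $\log\Lambda$ polynomial in the binary length, and $\Lambda$ polynomial in the unary length. Together with Theorem \ref{hard}, this proves the last assertion.
\end{proof}

\section{Conclusion}\label{s6}

In this paper, we showed that partial observation and a controlled diffusion term together allow an LQ system with constant coefficients to simulate any finite game against nature. Hence the description of near optimal controls in \cite{SWXX} cannot be turned into a general polynomial-time method for the optimal cost, even with a very large loss of accuracy. The value function need not be convex, let alone quadratic.

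These are worst-case results in growing dimension. The EXPTIME bound uses exponentially large coefficients, while the PSPACE bound uses polynomially large ones. Our upper bound covers Problem (O) only, and we do not know whether Problem (SLQ) is strictly harder. The complexity for constant coefficients in a fixed dimension, with binary data, is also not settled here.

\begin{thebibliography}{99}

\bibitem{AB} Arora, S., \& Barak, B. 2009. {\em Computational Complexity: A Modern Approach}. Cambridge University Press.

\bibitem{BT} Bar-Shalom, Y., \& Tse, E. 1974. Dual effect, certainty equivalence, and separation in stochastic control. {\em IEEE Trans. Automat. Control, 19}, 494--500.

\bibitem{BlT} Blondel, V., \& Tsitsiklis, J. N. 1997. NP-hardness of some linear control design problems. {\em SIAM J. Control Optim., 35}, 2118--2127.

\bibitem{CFLS} Condon, A., Feigenbaum, J., Lund, C., \& Shor, P. 1997. Random debaters and the hardness of approximating stochastic functions. {\em SIAM J. Comput., 26}, 369--400.

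\bibitem{GKR} Goldwasser, S., Kalai, Y. T., \& Rothblum, G. N. 2015. Delegating computation: interactive proofs for muggles. {\em J. ACM, 62(4)}, Article 27.

\bibitem{Gra} Gravell, B., Gargiani, M., Lygeros, J., \& Summers, T. H. 2022. Policy iteration for multiplicative noise output feedback control. {\em arXiv:2203.17165}.

\bibitem{KS} Karatzas, I., \& Shreve, S. E. 1991. {\em Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

\bibitem{LTT} Li, Y., Tan, X., \& Tang, S. 2023. Discrete-time approximation of stochastic optimal control with partial observation. {\em arXiv:2302.03329}.

\bibitem{LS} Liptser, R. S., \& Shiryaev, A. N. 2001. {\em Statistics of Random Processes II: Applications}, 2nd ed. Springer.

\bibitem{Lit} Littman, M. L. 1997. Probabilistic propositional planning: representations and complexity. {\em Proc. AAAI-97}, 748--754.

\bibitem{Pap} Papadimitriou, C. H. 1985. Games against nature. {\em J. Comput. System Sci., 31}, 288--301.

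\bibitem{PT86} Papadimitriou, C. H., \& Tsitsiklis, J. N. 1986. Intractable problems in control theory. {\em SIAM J. Control Optim., 24}, 639--654.

\bibitem{PT87} Papadimitriou, C. H., \& Tsitsiklis, J. N. 1987. The complexity of Markov decision processes. {\em Math. Oper. Res., 12}, 441--450.

\bibitem{Sat} Sattar, Y., Choi, S., Jedra, Y., Fazel, M., \& Dean, S. 2025. Sub-optimality of the separation principle for quadratic control from bilinear observations. {\em arXiv:2504.11555}.

\bibitem{Sha} Shamir, A. 1992. IP = PSPACE. {\em J. ACM, 39}, 869--877.

\bibitem{SWXX} Sun, J., Wen, J., Xiong, J., \& Xu, W. 2025. Near optimal controls for partially observed stochastic linear quadratic problems. {\em arXiv:2506.11778}.

\bibitem{SX} Sun, J., \& Xiong, J. 2023. Stochastic linear-quadratic optimal control with partial observation. {\em SIAM J. Control Optim., 61}, 1231--1247.

\bibitem{Tod} Todorov, E. 2005. Stochastic optimal control and estimation methods adapted to the noise characteristics of the sensorimotor system. {\em Neural Comput., 17}, 1084--1108.

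\bibitem{Tzo} Tzoumas, V., Carlone, L., Pappas, G. J., \& Jadbabaie, A. 2018. LQG control and sensing co-design. {\em arXiv:1802.08376}.

\bibitem{Won} Wonham, W. M. 1968. On the separation theorem of stochastic control. {\em SIAM J. Control, 6}, 312--326.

\bibitem{YZ} Yong, J., \& Zhou, X. Y. 1999. {\em Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer.

\end{thebibliography}
\end{document}
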